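# Learning to cooperate in large groups: How far caring about the future can stretch anonymous environmental feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** Environmental feedback can stabilize cooperation among self-interested learners, but it weakens as groups grow. Geng et al. showed that, in a two-state public goods game, full cooperation is stable under Q-learning only below a group size that stays bounded however patient the agents are. Here we ask how far a better environment can raise this threshold. We allow any finite, publicly observed environment that reacts only to the number of cooperators and whose synergy factors lie in a fixed bounded range above one. For a small exploration rate $\varepsilon$ and a long horizon $H=1/(1-\gamma)$, the largest group with a cooperative, strictly best-response-consistent profile has size $\Theta(H^{4/5}/\varepsilon)$. If every Q-gap must exceed a small fixed constant, the size is $\Theta(H^{2/3}/\varepsilon)$. Tailored environments with polynomially many states attain both orders by letting teams take turns to free-ride. The lower bound on the horizon exceeds, by a power of the group size, what information-based arguments give.

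---

Shared resources usually respond to aggregate behavior. A fish stock reflects the total catch and keeps no record of who took it. Such feedback can promote cooperation, because defection today lowers payoffs tomorrow [1]. In a large group, however, one individual's choice is hard to distinguish from the mistakes and experiments of everyone else.

Geng et al. [2] studied this mechanism for reinforcement learners. They proved that a profile is locally stable under $\varepsilon$-greedy Q-learning when each prescribed action strictly maximizes its Bellman value. They then considered a $k$-player public goods game with two states and synergy factors $r_{\mathrm A}>r_{\mathrm B}$. Under rare exploration, and provided $\gamma(r_{\mathrm A}-r_{\mathrm B})\ge1$, full cooperation is stable exactly when

$$k<r_{\mathrm A}+\gamma(r_{\mathrm A}-r_{\mathrm B}).\tag{1}$$

This threshold concerns one transition rule and one policy shared by all agents. It leaves open how much of the restriction is due to group size itself.

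The theory of repeated games gives partial answers. Under independent noise, a typical player's influence on an aggregate outcome is at most of order $k^{-1/2}$ [3,4]. Sugaya and Wolitzky [5,6] bound incentives in all Nash equilibria by the information in the monitoring signal. When the signal is the number of cooperators and the noise level is fixed, their bounds exclude cooperation at horizons much shorter than $k$. Their converses need identification conditions on the signal, and they show that symmetric equilibria face far more severe restrictions [6]. Sannikov and Skrzypacz [7] found a further obstacle in a duopoly with frequent actions: a single aggregate signal prevents the firms from providing incentives through transfers of future payoff. To our knowledge, the horizon actually needed when only the number of cooperators is monitored has not been determined.

We determine it, up to constant factors, for pure profiles in finite, publicly observed environments. With bounded synergy factors, small $\varepsilon$ and large $\varepsilon k$, the required horizon is of order $(\varepsilon k)^{5/4}$. The lower bound is a quantitative relative of the obstacle in [7]. The construction uses self-generating sets [8], payoff movements tangent to their boundary [9], and a version of Holmström's budget breaker [10]. The geometry of payoff sets has also been used to obtain convergence rates in a fixed game [11]. Our new ingredient is that the count separates cooperators from defectors at second order, which is best exploited by a long and thin payoff set.

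## 1 Results

### 1.1 Model overview

#### 1.1.1 Game environments

A group of $k$ agents repeatedly plays a public goods game with unit cost. Agent $i$ chooses $a^i=1$ (cooperate, $\mathrm C$) or $a^i=0$ (defect, $\mathrm D$), and $n=\sum_i a^i$ is the number of cooperators. An *anonymous environment* consists of a finite state set $\mathcal S$, synergy factors $r_s$, and transition probabilities $T(s,n,s')$. All agents observe the state, and agent $i$ receives $r_sn/k-a^i$. The game behind (1) is one such environment.

#### 1.1.2 Learning and stability

A profile $g$ gives each agent a greedy policy $g^i:\mathcal S\to\{0,1\}$. Agents independently take their non-greedy action with probability $\eta=\varepsilon/2$, where $0<\varepsilon\le1/2$. As in [2], the values of the profile solve

$$Q^i(s,a)=R^i(s,a)+\gamma\sum_{s'}T^i(s,a,s')\,Q^i(s',g^i(s')).\tag{2}$$

Here $R^i$ and $T^i$ average the reward and the transition over the co-players' actions. We write $V_i(s)=Q^i(s,g^i(s))$ and $H=1/(1-\gamma)$.

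The *Q-gaps* are the differences $V_i(s)-Q^i(s,1-g^i(s))$, and we call $g$ *stable* if all of them are positive. This terminology follows the criterion of [2] for ergodic environments. Positive gaps make the solution of (2) a locally exponentially stable equilibrium of the deterministic Q-learning dynamics, whereas a negative gap excludes any equilibrium with unique greedy profile $g$.

The profile has *margin* $\Delta$ if every gap is at least $\Delta$. Errors smaller than $\Delta/2$ in the Q-values then change no greedy action. The *cooperation rate* is the mean of $n/k$ under a stationary distribution of the state.

### 1.2 A lower bound on the horizon

The relevant scale is

$$H_*=(\varepsilon k)^{5/4}+\Delta\,(\varepsilon k)^{3/2}.\tag{3}$$

**Theorem 1 (Short horizons exclude cooperation).** *For every $r>1$ and $\delta>0$ there is $c_1>0$ with the following property. Let $0<\varepsilon\le1/2$, $0\le\Delta\le1/4$ and $H\le c_1H_*$. In every anonymous environment with all $r_s\in[1,r]$, every profile with margin $\Delta$ satisfies*

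$$(1-\gamma)V_i(s)\le r\varepsilon/2+\delta\qquad\text{for all }i\text{ and }s.$$

The term $r\varepsilon/2$ bounds what an agent earns among defectors from their exploration alone. The constant $c_1$ does not depend on the number of states.

### 1.3 An environment that attains the bound

**Theorem 2 (Long horizons permit nearly full cooperation).** *For every $r>1$ and $\delta\in(0,1)$ there are $k_0$, $\varepsilon_0>0$ and $c_2$ with the following property. Let $k\ge k_0$, $0<\varepsilon\le\varepsilon_0$, $0\le\Delta\le1/4$ and $H\ge c_2(1+H_*)$. Then some anonymous environment with $r_s\equiv r$ has a stable profile with margin $\Delta$ and cooperation rate at least $1-\delta$. The environment has at most $H^{c_2}$ states, and all its transition probabilities are positive.*

The agents are divided into a bounded number of teams, and the state records the value promised to each team. In each state, everyone cooperates, everyone defects, or one team *rests* by defecting while the others cooperate. Near the best states, the resting team gains when contributions fall short. The cooperators can then be penalized without much value being destroyed.

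### 1.4 The largest cooperative group

Fix $1<r_{\mathrm B}\le r_{\mathrm A}$ and a target $x_0\in(0,1)$. Let $k^*$ be the largest $k$ for which some anonymous environment with all $r_s\in[r_{\mathrm B},r_{\mathrm A}]$ has a stable profile with margin $\Delta$ and cooperation rate at least $x_0$.

**Corollary 3.** *For all sufficiently small $\varepsilon>0$, all sufficiently large $H$ and all $\Delta\in[0,1/4]$,*

$$k^*=\Theta\!\left(\frac1\varepsilon\min\Big\{H^{4/5},\,(H/\Delta)^{2/3}\Big\}\right).\tag{4}$$

*The second term is read as infinite at $\Delta=0$. If all agents must use the same policy, then $k^*=O(\varepsilon^{-1}\log H)$. All constants and thresholds depend only on $r_{\mathrm A}$, $r_{\mathrm B}$ and $x_0$.*

The statement about a common policy is the analogue in this model of the restriction on symmetric equilibria in [6]. We include it to show that different roles are necessary for (4).

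## 2 Discussion

Threshold (1) stays bounded as $\gamma\to1$, whereas the optimal threshold (4) grows as a power of the horizon. The improvement needs no information about who defected and no variation in productivity. It cannot be pushed to the linear growth that information-based bounds leave open.

A heuristic explains the exponents. Put $\sigma^2=\varepsilon k$, the order of the variance of $n$. Suppose that the agents' value vectors fill a region of length $H$ along the diagonal and width $W$ across it. Incentives of order one need value fluctuations of order $\sigma$, and the upper end of the region can absorb these only if $W\gtrsim\sigma^2$.

To reach this width, the boundary must have slope $\beta\approx\sigma^2/H$. Along that part of the boundary, a defector's value moves $1+\beta$ times as much as a cooperator's, yet the defector must have the weaker incentive. Only a nonlinear response to $n$ achieves this, and it requires fluctuations of order $(\beta+\Delta)\sigma^2$. Against a curvature of $\beta/H$, these cost $(\beta+\Delta)^2\sigma^4\beta/H$ per round. This cost is bounded when $H\gtrsim\sigma^{5/2}+\Delta\sigma^3$, which is (3).

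Our results have limits. As in [2], stability is local, and universal defection remains stable in our environment. The environment is tailored to the parameters, and its constants are not optimized. The lower bound does not cover hidden states, transitions that depend on identities, or sliding pseudo-equilibria.

## 3 Methods

### 3.1 Value increments

Fix a state $s$, and let $\mathbb E$ denote expectation over the agents' actions there. For a function $f$ of $n$, define

$$\mathbb E_if=\mathbb E[f\mid a^i=g^i(s)],\qquad I_if=\mathbb E[f\mid a^i=1]-\mathbb E[f\mid a^i=0].$$

Both depend on $i$ only through its greedy action, so we also use the subscripts $\mathrm C$ and $\mathrm D$. They satisfy

$$\mathbb E_{\mathrm C}f=\mathbb Ef+\eta I_{\mathrm C}f,\qquad \mathbb E_{\mathrm D}f=\mathbb Ef-\eta I_{\mathrm D}f.\tag{5}$$

The greedy reward $u_i=r_s\mathbb E_in/k-g^i(s)$ lies in $[-1,r]$, and $u_{\mathrm D}\ge0$. When both greedy actions occur, $u_{\mathrm D}-u_{\mathrm C}=1-\varepsilon r_s/k$.

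Let $V=(V_i)_i$, and define the value increment

$$J(n)=\gamma\Big[\sum_{s'}T(s,n,s')V(s')-V(s)\Big].$$

The point $V(s)+J(n)$ lies in the convex hull of $\{V(s'):s'\in\mathcal S\}$. With the net cost $\kappa=1-r_s/k$, equation (2) becomes

$$V_i(s)/H=u_i+\mathbb E_iJ_i,\qquad Q^i(s,\mathrm C)-Q^i(s,\mathrm D)=I_iJ_i-\kappa.\tag{6}$$

Margin $\Delta$ therefore means

$$I_iJ_i\ge\kappa+\Delta\ \text{ for cooperators},\qquad I_iJ_i\le\kappa-\Delta\ \text{ for defectors}.\tag{7}$$

If all gaps are nonnegative, then $V_i=\max_aQ^i(\cdot,a)$. Defection never earns a negative reward, so $0\le V_i\le rH$.

In the usual equilibrium notion for games with implementation errors, agents also anticipate their own future exploration. In that case $\mathbb E_i$ becomes $\mathbb E$ and $u_i$ becomes the mean reward, so that $u_{\mathrm D}-u_{\mathrm C}=1-\varepsilon$. The correction terms in (5) disappear, and the proofs of both theorems apply with these simplifications.

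### 3.2 The influence of one agent

**Lemma 4.** *Let $\sigma^2=\varepsilon k$ be sufficiently large and let $1\le\tau\le\sigma/10$. There is an absolute constant $c>0$ such that, for every $f$ and up to absolute constant factors,*

$$|I_if|\lesssim\tau\sigma^{-1}\,\mathbb E|f|+e^{-c\tau^2}\|f\|_\infty,\tag{8}$$

$$|I_if|\lesssim\sigma^{-1}(\mathbb Ef^2)^{1/2}+e^{-c\sigma^2}\|f\|_\infty.\tag{9}$$

*If both greedy actions occur, then also*

$$|I_{\mathrm C}f-I_{\mathrm D}f|\lesssim\sigma^{-2}(\mathbb Ef^2)^{1/2}+e^{-c\sigma^2}\|f\|_\infty.\tag{10}$$

*Proof.* Set aside two agents, labeled 1 and 2. For (8) and (9), agent 1 is $i$. For (10), they are a cooperator and a defector. With $\nabla$ the forward difference,

$$I_1f=\mathbb E\nabla f(n-a^1),\qquad I_{\mathrm C}f-I_{\mathrm D}f=-(1-\varepsilon)\,\mathbb E\nabla^2f(n-a^1-a^2).$$

Among the other agents, choose $\ell=\lceil(k-2)/2\rceil$ with the same greedy action. Let $Y$ count those who take the non-greedy action. It is binomial, with mass function $p$ and mean $\mu=\ell\eta\in[\sigma^2/5,\sigma^2/4]$.

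Condition on all actions outside this set, so that $n=n_0\pm Y$, and extend $f$ by zero. Summation by parts turns each of the two expectations into $\pm\sum_yf(n_0\pm y)\,b(y)$. Here $b(y)$ is respectively a first or a second difference of $p$ at points of $[y-2,y+2]$.

For $|y-\mu|\le\mu/2+4$, the ratio $q(y)=p(y+1)/p(y)=\frac{(\ell-y)\eta}{(y+1)(1-\eta)}$ lies in $[1/4,4]$. Moreover,

$$q(y)-1=\frac{\mu-y-(1-\eta)}{(y+1)(1-\eta)},\qquad \nabla q(y)=-\frac{\eta(\ell+1)}{(1-\eta)(y+1)(y+2)}.$$

We have $\nabla p=p\,(q-1)$ and $\nabla^2p=p\,[q\nabla q+(q-1)^2]$. Put $Z=(y-\mu)/\sigma$. For $|Z|\le\tau$, these identities give

$$|b(y)|\lesssim p(y)\,\frac{1+|Z|}{\sigma}\qquad\text{and}\qquad |b(y)|\lesssim p(y)\,\frac{1+Z^2}{\sigma^2}$$

in the first and second cases, respectively. The terms with $|Z|>\tau$ contribute at most $4\|f\|_\infty\Pr(|Y-\mu|>\tau\sigma-2)$, which is $O(e^{-c\tau^2}\|f\|_\infty)$ by the Chernoff bound.

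Averaging over the conditioned actions gives (8). For (9) and (10), take $\tau=\sigma/10$ and use the Cauchy–Schwarz inequality with $\mathbb E(Y-\mu)^4=O(\sigma^4)$. ∎

### 3.3 Prescribing the two influences

The scales $\sigma^{-1}$ and $\sigma^{-2}$ in Lemma 4 are attained by bounded functions.

**Lemma 5.** *Let $\sigma\ge\max\{1,\sqrt{\varepsilon k}\}$. For any greedy actions and any real $\alpha_{\mathrm C},\alpha_{\mathrm D}$, there is a function $\xi(n)$ with $\mathbb E\xi=0$, with $I_i\xi=\alpha_{\mathrm C}$ for cooperators and $I_i\xi=\alpha_{\mathrm D}$ for defectors, and with*

$$\|\xi\|_\infty\lesssim\sigma|\alpha_{\mathrm C}+\alpha_{\mathrm D}|+\sigma^2|\alpha_{\mathrm C}-\alpha_{\mathrm D}|.$$

*Proof.* Put $\omega=1/\sigma$ and $\zeta=\cos\frac\omega2+\mathrm i(1-\varepsilon)\sin\frac\omega2$. Then $\mathbb Ee^{\mathrm i\omega a^i}$ equals $e^{\mathrm i\omega/2}\zeta$ for a cooperator and $e^{\mathrm i\omega/2}\bar\zeta$ for a defector.

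Let $\psi(n)=e^{\mathrm i\omega n}/\mathbb Ee^{\mathrm i\omega n}$. Since $|\zeta|^2\ge1-\varepsilon\omega^2/2\ge1-1/(2k)$, we have $|\psi|=|\zeta|^{-k}\le2$. By independence,

$$I_i\psi=\frac{e^{\mathrm i\omega}-1}{\mathbb Ee^{\mathrm i\omega a^i}}=\frac{\pm2(1-\varepsilon)\sin^2\frac\omega2+\mathrm i\sin\omega}{|\zeta|^2},$$

with the plus sign for cooperators and the minus sign for defectors. The required function is

$$\xi=|\zeta|^2\left[\frac{\alpha_{\mathrm C}+\alpha_{\mathrm D}}{2\sin\omega}\operatorname{Im}\psi+\frac{\alpha_{\mathrm C}-\alpha_{\mathrm D}}{4(1-\varepsilon)\sin^2\frac\omega2}\,(\operatorname{Re}\psi-1)\right].\qquad∎$$

## Supplementary Information

### S1 Proof of the lower bound

Suppose that Theorem 1 fails for some $r$ and $\delta$. Then there is a sequence of counterexamples with $H/H_*\to0$, and all limits below are taken along it. Since $H\ge1$, both $\sigma=\sqrt{\varepsilon k}$ and $k$ tend to infinity. We may therefore assume $\kappa\in[3/4,1]$ in every state.

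Put $\rho=\max\{\Delta,\sigma^{-1/2}\}\le1$, so that $H=o(\rho\sigma^3)$. We apply Lemma 4 only to functions bounded by $O(H)=O(\sigma^3)$. For these, the exponential terms in (9) and (10) are $o(\rho)$. Taking $\tau=\sigma^{1/4}$ in (8) gives

$$|I_if|\le o(\rho)\,(1+\mathbb E|f|).\tag{11}$$

Fix $\theta\in(0,1/8]$ and put $\beta=\theta\min\{1,\sigma^2/H\}$. Eventually,

$$\beta+\Delta\ge\theta\rho,\qquad \sigma^{-2}\sqrt{H/\beta}\le\theta^{-1/2}\max\{\sigma^{-1},H\sigma^{-3}\}=o(\rho).\tag{12}$$

The first inequality is immediate if $\rho=\Delta$. Otherwise $H=o(\sigma^{5/2})$, so $\sigma^2/H\ge\rho$. Constants in $O(\cdot)$ below depend only on $r$, and all estimates are uniform over agents and states.

#### S1.1 The agents' values are close to each other

We show that, in every state and for all agents $i,j$,

$$|V_i-V_j|\le W:=6r\beta H=6r\theta\min\{H,\sigma^2\}.\tag{13}$$

Label the two agents 1 and 2, and define

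$$\varphi(t)=2\beta t-\frac{\beta t^2}{2rH},\qquad \Phi(v)=v_1-v_2-\varphi(v_2).$$

The function $\Phi$ is convex. On $[0,rH]$ we have $0\le\varphi\le2r\beta H$ and $\beta\le\varphi'\le2\beta$.

Work in a state that maximizes $\Phi(V(s))$. Put $\lambda=1+\varphi'(V_2)$ and $N=\lambda J_2-J_1$. By convexity, $\Phi(V+J(n))\le\Phi(V)$ for every $n$. Expanding this inequality gives

$$N\ge\frac{\beta}{2rH}J_2^2\ge0.\tag{14}$$

Equation (6) gives

$$\frac{V_1-\lambda V_2}{H}=u_1-\lambda u_2-\mathbb E_1N+\lambda(\mathbb E_1-\mathbb E_2)J_2.\tag{15}$$

We claim that $V_1-\lambda V_2\le2\beta H$. If the two agents have the same greedy action, then $\mathbb E_1=\mathbb E_2$ and $u_1=u_2\ge-1$. The claim then follows from (14) and (15).

Suppose that their greedy actions differ, and put $\chi=|I_{\mathrm C}J_2-I_{\mathrm D}J_2|$. By (5), $(\mathbb E_{\mathrm C}-\mathbb E_{\mathrm D})J_2=\eta(I_{\mathrm C}J_2+I_{\mathrm D}J_2)$. By (7), $I_{\mathrm D}J_2\le1$ if agent 2 defects, and $I_{\mathrm C}J_2\ge0$ if agent 2 cooperates. In either case,

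$$(\mathbb E_1-\mathbb E_2)J_2\le\varepsilon+\chi.\tag{16}$$

Equation (15) now gives $\mathbb E_1N=O(1+\chi)$. By (5) and (11), also $\mathbb EN=O(1+\chi)$. Combining (10), (14) and (12) yields

$$\chi\le O\big(\sigma^{-2}\sqrt{H\,\mathbb EN/\beta}\big)+o(\rho)\le o(\rho)(1+\chi).$$

Hence $\chi=o(\rho)$ and $\mathbb EN=O(1)$. By (11), $I_1N=o(\rho)$. Two cases remain.

*Agent 1 defects and agent 2 cooperates.* Condition (7) gives

$$\kappa-\Delta\ge I_{\mathrm D}J_1=\lambda I_{\mathrm D}J_2-I_{\mathrm D}N\ge\lambda(\kappa+\Delta)-o(\rho).$$

Thus $\beta\kappa+2\Delta=o(\rho)$, which contradicts (12). This case cannot occur.

*Agent 1 cooperates and agent 2 defects.* Here $u_2\ge0$ and $u_1-u_2=-1+o(1)$. By (16), the right side of (15) is at most $-1+\lambda\varepsilon+o(1)$. This is negative because $\lambda\varepsilon\le5/8$.

The claim follows. At the maximizing state, $\Phi\le V_1-V_2\le2\beta H+2r\beta H\le4r\beta H$. In any state, therefore, $V_1-V_2=\Phi+\varphi(V_2)\le6r\beta H$. This proves (13).

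#### S1.2 Close values leave no room for incentives

Write $\langle\cdot\rangle$ for the average over agents, and consider the convex function

$$\Psi(v)=\langle v\rangle+\frac{\langle(v-\langle v\rangle)^2\rangle}{4W}.$$

Work in a state $s^*$ that maximizes $\Psi(V(s))$, and put $x_i=1+(V_i-\langle V\rangle)/(2W)$. By (13), $|x_i-1|\le1/2$, and $\langle x\rangle=1$.

Let $N=-\langle xJ\rangle$ and $\hat J_i=J_i-\langle J\rangle$. Expanding $\Psi(V+J(n))\le\Psi(V)$ gives $N\ge\langle\hat J^2\rangle/(4W)\ge0$. The functions $G_i=J_i+N=\hat J_i-\langle(x-1)\hat J\rangle$ therefore satisfy

$$\langle G^2\rangle\le\tfrac54\langle\hat J^2\rangle\le5WN.$$

Let $M$ be the average of $|I_iJ_i|$ over agents. Apply (11) to $N$ and (9) to each $G_i$. Since $W\le6r\theta\sigma^2$, we obtain

$$M\le o(1)(1+\mathbb EN)+O\big(\sqrt{\theta\,\mathbb EN}\big).$$

On the other hand, (5) and (6) give

$$0\le\langle xV\rangle/H\le\langle xu\rangle-\mathbb EN+M.\tag{17}$$

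In particular, $\mathbb EN\le r+M$. Together these inequalities imply $\mathbb EN=O(1)$ and then $M=O(\sqrt\theta)$.

Every greedy cooperator has $I_iJ_i\ge3/4$, so their share in $s^*$ is at most $4M/3$. Hence $u_i\le r(\eta+4M/3)$ for all $i$. Inequality (17) now yields $\min_iV_i(s^*)/H\le r\eta+O(\sqrt\theta)$. For any agent $j$ and state $s$, (13) gives

$$V_j(s)\le\Psi(V(s))+W\le\Psi(V(s^*))+W\le\min_iV_i(s^*)+\tfrac94W.$$

As $W\le6r\theta H$, we conclude that $V_j(s)/H\le r\eta+O(\sqrt\theta)$. For small enough $\theta$, this contradicts the choice of the sequence and proves Theorem 1. ∎

### S2 Construction of the environment

In this section, $c>0$ and the constants in $O(\cdot)$ depend only on $r$ and $\delta$, and $c$ may change between lines. They do not depend on the parameter $K$ introduced below. We take $K$ and $k_0$ sufficiently large, and $\varepsilon_0$ sufficiently small, in terms of $r$ and $\delta$.

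#### S2.1 Teams and the payoff set

Put $u^*=(r-1)(1-\delta/2)$, and choose an integer $L\ge2$ with $r/L\le(r-1)\delta/4$. Divide the agents into $L$ teams whose sizes differ by at most one. Teammates share a policy, so we index rewards and values by teams. For $k\ge k_0$ and $\varepsilon\le\varepsilon_0$, we have $\kappa\ge3/4$ and the following bounds.

- If everyone defects, then $u_{\mathrm D}\le r\eta\le u^*-c$.
- If at most one team defects, then $u_{\mathrm C}\ge r(1-\frac1L-\frac1k)(1-\eta)-1\ge u^*+c$.
- A resting team receives $u_{\mathrm D}\ge u_{\mathrm C}+1/2$.

For this section, define

$$\sigma=\max\{1,\sqrt{\varepsilon k}\},\qquad \rho=\max\{\Delta,\tfrac14\sigma^{-1/2}\},\qquad W=K\sigma^2,\qquad \Lambda=K\rho\sigma W.$$

Then $\rho\le1/4$, $\rho\sigma\ge1/4$, and $W/\Lambda\le16\rho/K\le4/K$. Since $\rho\sigma^3\le1+H_*$, choosing $c_2\ge K^3$ ensures that $H\ge K\Lambda$. In particular, $\gamma\ge1/2$.

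For $z\in\mathbb R^L$, write $\bar z$ for the mean of its coordinates and put $z^\perp=z-\bar z\mathbf 1$. Define

$$F(z)=\frac{|z^\perp|^2}{W^2}+\frac{\bar z^2}{\Lambda^2}+\exp\Big(\frac{\bar z-\Lambda/2}{W}\Big),\qquad \Omega=\{z:F(z)\le1\}.$$

The set $\Omega$ is compact and convex, with $0$ in its interior. It is a long ellipsoid whose upper end is replaced by a rounded cap. On $\Omega$ we have $|z^\perp|\le W$, $-\Lambda\le\bar z\le\Lambda/2$ and $|\nabla F|=O(1/W)$, where $\nabla$ now denotes the gradient. The point $z$ will represent the value vector $Hu^*\mathbf 1+z$.

#### S2.2 Every boundary point can be supported from the interior

**Lemma 6.** *For every $z\in\partial\Omega$ there are greedy actions for the teams and a function $J(n)\in\mathbb R^L$ such that:*

1. *$\mathbb E_lJ_l=u^*+z_l/H-u_l$ for every team $l$;*
2. *condition (7) holds with margin $\rho$;*
3. *$F(z+J(n)/\gamma)\le1-c/\Lambda$ for every $n$.*

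*Proof.* Put $x=\nabla F(z)$ and $X=x\cdot\mathbf 1$, so that

$$x=\frac{2z^\perp}{W^2}+\frac XL\mathbf 1,\qquad X=\frac{2\bar z}{\Lambda^2}+\frac1We^{(\bar z-\Lambda/2)/W}.$$

We use increments of the form

$$J_l(n)=u^*+z_l/H-u_l+d_l\big(\xi(n)-\mathbb E_l\xi\big),\qquad d=\mathbf 1-\frac X{x_j}\mathbf e_j.\tag{18}$$

Here $j$ is a team chosen below, $\mathbf e_j$ is its coordinate vector, and $\xi$ comes from Lemma 5. In Case 1, the term containing $d$ and $\xi$ is omitted. Property 1 is immediate. Also $I_lJ_l=d_lI_l\xi$ and $x\cdot d=0$.

In every case we will have $d=O(1)$, $\alpha_{\mathrm C},\alpha_{\mathrm D}=O(1)$ and $\|\xi\|_\infty=O(\rho\sigma^2)$. By (5), the vector $\nu=(d_l\mathbb E_l\xi)_l$ is then $O(\varepsilon)$. The displacement $h=J(n)/\gamma$ is $O(\rho\sigma^2)=O(\Lambda/K^2)$, so $|\bar h|\le\Lambda/8$.

Write $F(z+h)=1+x\cdot h+\mathcal R$. Then

$$\gamma\,x\cdot h=P+\frac{x\cdot z}H,\qquad P:=x\cdot(u^*\mathbf 1-u-\nu),$$

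$$\mathcal R\le\frac{|h^\perp|^2}{W^2}+\frac{\bar h^2}{\Lambda^2}+e^{(\bar z+|\bar h|-\Lambda/2)/W}\,\frac{\bar h^2}{W^2}.\tag{19}$$

If $\bar z\le\Lambda/4$, the exponential in (19) is at most $e^{-\Lambda/(8W)}=O(W^2/\Lambda^2)$. The last term is then $O(\bar h^2/\Lambda^2)$.

For property 3, it suffices to find $m\ge\max\{|X|,1/(3\Lambda)\}$ such that

$$P\le-cm,\qquad \mathcal R=O(m/K).\tag{20}$$

Indeed, $x\cdot z\le2+|X|\Lambda\le7m\Lambda$, so $x\cdot z/H\le7m/K$. For large $K$, (20) then gives $F(z+h)\le1-cm/2$. We now verify (20) and property 2 in three cases.

**Case 1: $\bar z\le-\Lambda/4$.** For large $K$, we have $X\le-1/(3\Lambda)$. Take $m=|X|$, and let everyone defect. The increment is constant in $n$, so $I_lJ_l=0\le\kappa-\rho$. Moreover, $P=X(u^*-u_{\mathrm D})\le-cm$. Finally, $h^\perp=z^\perp/(\gamma H)$ and $\bar h=O(1)$, so $\mathcal R=O(\Lambda^{-2})=O(m/K)$.

**Case 2: $|\bar z|<\Lambda/4$.** For large $K$, we have $|X|\le1/\Lambda$, and $F(z)=1$ forces $|z^\perp|\ge W/2$. Take $m=1/W$, and let the team $j$ with the largest $z_j$ rest.

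The largest coordinate of a centered vector is at least $1/L$ times its norm. Hence $x_j\ge\frac1{LW}-\frac1{L\Lambda}\ge\frac1{2LW}$, and

$$|d_j-1|\le2LW/\Lambda\le\rho.$$

Choose $\alpha_{\mathrm C}=\kappa+\rho$ and $\alpha_{\mathrm D}=(\kappa-\rho)/d_j$. Property 2 holds with equality. Since $\alpha_{\mathrm C}-\alpha_{\mathrm D}=O(\rho)$, Lemma 5 gives $\|\xi\|_\infty=O(\sigma+\rho\sigma^2)=O(\rho\sigma^2)$. Next,

$$P=X(u^*-u_{\mathrm C})-x_j(u_{\mathrm D}-u_{\mathrm C})-x\cdot\nu\le O\Big(\frac1\Lambda+\frac\varepsilon W\Big)-\frac1{4LW}\le-cm.$$

Finally, $|h^\perp|=O(1+\rho\sigma^2W/\Lambda)=O(\sigma)$ and $|\bar h|/\Lambda=O(\rho\sigma^2/\Lambda)=O(\sigma/W)$. Thus $\mathcal R=O(\sigma^2/W^2)=O(m/K)$.

**Case 3: $\bar z\ge\Lambda/4$.** Take $m=X$. Here

$$\max\Big\{\frac1{2\Lambda},\ \frac1We^{(\bar z-\Lambda/2)/W}\Big\}\le X\le\frac2W.\tag{21}$$

The first and third terms of $F(z)$ sum to at least $3/4$. Since $|x|^2=4|z^\perp|^2/W^4+X^2/L$, it follows that $|x|\ge c/W$. Choose $\alpha_{\mathrm C}=\alpha_{\mathrm D}=\kappa+\rho$, so that $\|\xi\|_\infty=O(\sigma)$. Let $x_{\max}\ge X/L$ be the largest coordinate of $x$.

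*If $x_{\max}\le2X$*, let a team $j$ with $x_j=x_{\max}$ rest. Then $d_j\in[1-L,1/2]$. Its incentive is at most $(\kappa+\rho)/2\le\kappa-\rho$, and every other team has incentive $\kappa+\rho$.

The coordinates of $x$ sum to $X$ and are at most $2X$, so $|x|=O(X)$ and $XW\ge c$. Consequently,

$$P\le X(u^*-u_{\mathrm C})+O(\varepsilon X)\le-cm,\qquad |h^\perp|=O(\sigma)=O(XW\sigma).$$

*If $x_{\max}>2X$*, let everyone cooperate, and let $j$ minimize $x_j$. The coordinates other than the largest sum to less than $-x_{\max}/2$, so $x_j\le-x_{\max}/(2L)$. Hence $|x_j|\ge X/L$ and $|x_j|\ge c|x|\ge c/W$. It follows that $1\le d_j\le1+L$ and $d_j-1=O(XW)$. Every team therefore has incentive at least $\kappa+\rho$.

Since all teams cooperate, $\nu$ is a multiple of $d$, and $x\cdot\nu=0$. Consequently,

$$P=X(u^*-u_{\mathrm C})\le-cm,\qquad |h^\perp|=O(W/H+XW\sigma)=O(XW\sigma).$$

In both subcases $\bar h=O(\sigma)$, so $|\bar h|\le W$ for large $K$. Equations (19) and (21) give

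$$\mathcal R=O\Big(X^2\sigma^2+\frac{\sigma^2}{\Lambda^2}+\frac{X\sigma^2}W\Big)=O\Big(\frac{X\sigma^2}{W}\Big)=O(m/K).\qquad∎$$

#### S2.3 Proof of Theorem 2

Suppose that $F(z')\le1-c/\Lambda$. For every $z\in\partial\Omega$, convexity gives

$$c/\Lambda\le\nabla F(z)\cdot(z-z')=O(|z-z'|/W).$$

Thus $\Omega$ contains a ball of radius $\iota=cW/\Lambda$ around $z'$.

Let $\mathcal S$ be a maximal $(\iota/2)$-separated subset of $\partial\Omega$. Its size is $O((\Lambda/\iota)^L)\le H^{2L}$, and we take $c_2\ge2L$. The support functions of $\Omega$ and of the convex hull of $\mathcal S$ differ by at most $\iota/2$ on unit vectors. Hence every such $z'$ is interior to that hull. It is therefore a convex combination of all points of $\mathcal S$ with positive weights.

Use $\mathcal S$ as the state set. In state $z$, prescribe the greedy actions of Lemma 6, and let $T(z,n,\cdot)$ be positive weights with barycenter $z+J(n)/\gamma$. The function $V(z)=Hu^*\mathbf 1+z$ then has value increment $J$. By property 1, it satisfies the first equation in (6), whose solution is unique. By property 2, all Q-gaps are at least $\rho$, which is positive and at least $\Delta$.

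It remains to bound the cooperation rate. Let $\pi$ be the stationary distribution of the state. Stationarity implies that the $\pi$-average of $\mathbb EJ_l$ vanishes. By (18),

$$\mathbb EJ_l=u^*+z_l/H-u_l-\nu_l.$$

The $\pi$-average of $u_l$ is therefore at least $u^*-O(1/K+\varepsilon)$. An agent's own exploration changes its mean reward by at most $\eta$. The average reward in the group equals $(r-1)n/k$, so the cooperation rate is at least $1-\delta/2-O(1/K+\varepsilon)\ge1-\delta$. ∎

### S3 Proof of the group-size law

Since $V_i=\max_aQ^i(\cdot,a)$, the value $V_i(s)$ is at least agent $i$'s mean reward in $s$ plus $\gamma$ times its mean next value. Average this inequality over agents and over a stationary distribution. A cooperation rate of at least $x_0$ then implies

$$(r_{\mathrm B}-1)x_0\le\max_{i,s}V_i(s)/H.\tag{22}$$

Apply Theorem 1 with $r=r_{\mathrm A}$ and $\delta=(r_{\mathrm B}-1)x_0/2$. For small $\varepsilon$, inequality (22) forces $H>c_1H_*$. This gives the upper bound in (4).

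For the lower bound, take $k=\lfloor c\,\varepsilon^{-1}\min\{H^{4/5},(H/\Delta)^{2/3}\}\rfloor$ with $c$ small. For large $H$, the hypotheses of Theorem 2 hold with $r=r_{\mathrm A}$ and $\delta=1-x_0$.

Finally, suppose that all agents use the same policy, so that their values coincide. In a state of maximal value, $J_i\le0$. Equations (5) and (6) then give $\mathbb E|J_i|\le r_{\mathrm A}+|I_iJ_i|$. Apply (8) with $\sigma^2=\varepsilon k$ and $\tau=\theta\sigma$, where $\theta$ is a small constant:

$$|I_iJ_i|\lesssim\theta\,(r_{\mathrm A}+|I_iJ_i|)+r_{\mathrm A}He^{-c\theta^2\varepsilon k}.$$

If $\varepsilon k$ exceeds a sufficiently large multiple of $\log H$, this yields $|I_iJ_i|<3/4\le\kappa$. Everyone then defects in that state, and (6) gives $\max_sV_i(s)/H\le r_{\mathrm A}\varepsilon/2$. For small $\varepsilon$, this contradicts (22), which completes the proof of Corollary 3. ∎

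## References

1. Hilbe, C., Šimsa, Š., Chatterjee, K. & Nowak, M. A. Evolution of cooperation in stochastic games. *Nature* **559**, 246–249 (2018).
2. Geng, Y., Chen, X., Wang, X., Zheng, H., Liu, L., Tang, S. & Fu, F. Learning to cooperate in a changing world: How caring about the future promotes cooperation across scales. arXiv:2609.34005 (2026).
3. Fudenberg, D., Levine, D. & Pesendorfer, W. When are nonanonymous players negligible? *Journal of Economic Theory* **79**, 46–71 (1998).
4. Al-Najjar, N. I. & Smorodinsky, R. Pivotal players and the characterization of influence. *Journal of Economic Theory* **92**, 318–342 (2000).
5. Sugaya, T. & Wolitzky, A. Monitoring versus discounting in repeated games. *Econometrica* **91**, 1727–1761 (2023).
6. Sugaya, T. & Wolitzky, A. Repeated games with many players. Manuscript, version of April 2026.
7. Sannikov, Y. & Skrzypacz, A. Impossibility of collusion under imperfect monitoring with flexible production. *American Economic Review* **97**, 1794–1823 (2007).
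8. Abreu, D., Pearce, D. & Stacchetti, E. Toward a theory of discounted repeated games with imperfect monitoring. *Econometrica* **58**, 1041–1063 (1990).
9. Fudenberg, D., Levine, D. & Maskin, E. The folk theorem with imperfect public information. *Econometrica* **62**, 997–1039 (1994).
10. Holmström, B. Moral hazard in teams. *Bell Journal of Economics* **13**, 324–340 (1982).
11. Hörner, J. & Takahashi, S. How fast do equilibrium payoff sets converge in repeated games? *Journal of Economic Theory* **165**, 332–359 (2016).
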